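# Structured low-rank recovery of piecewise constant images from Cartesian lines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convex structured low-rank recovery of piecewise constant images remains exact when Fourier data are acquired along whole lines, as in MRI. Suppose the edges lie in the zero set of a trigonometric polynomial of degree at most $d$ in each variable, and the filter size is proportional to that of the $N\times N$ Fourier grid. We show that a single set of $O(d\log^2(2d)\log^2N)$ horizontal and vertical lines recovers all such images exactly and stably. No incoherence, separation or smoothness of the edges is needed. Conversely, the number of lines must be at least of order $d\log(N/d)$, and parallel lines do not suffice: there is an image of two crossing bars that is not recovered if even one off-center row of the grid has no samples. We also show that the program can require half as many samples as the rank bound of the lifted matrix, whatever the sampling pattern.

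***Index Terms*—** Structured Low-Rank Matrix Completion, Annihilating Filter Method, Cartesian Sampling, Null Space Property, MRI.

## 1. INTRODUCTION

Signals with a finite rate of innovation are determined by annihilation relations among their Fourier coefficients [1]. These relations make a Hankel or Toeplitz matrix of coefficients low-rank, so missing coefficients can be found by nuclear norm minimization [2, 3]. Ongie and Jacob [4] established such relations for piecewise constant images whose edges lie on the zero set of a bandlimited function. Ongie, Biswas and Jacob [5] then gave a recovery guarantee for this model. In its final form [6, Theorem 4], it states that a fixed image is recovered with high probability from
$$C\rho\,R\,c_s\log^4|\Gamma| \tag{1}$$
samples drawn uniformly from the Fourier grid $\Gamma$. Here $R$ is the rank of the lifted matrix, $c_s$ is the ratio of grid size to filter size, and $\rho\ge1$ is an incoherence measure of the edge set. See [7] for a survey.

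These guarantees concern isolated random samples, whereas an MRI scanner reads out lines. Line sampling has been analyzed in the discrete setting, for wavelet sparsity by Boyer, Bigot and Weiss [8] and for anisotropic total variation by Poon [9]. Poon's theorem is the closest precedent for ours. It counts jumps per row and per column and assumes they are separated, and its proof splits the $\ell^1$ objective into one-dimensional problems. The nuclear norm does not split in this way. Nor can low rank alone explain recovery from lines. A product of two exponential sums, each with $q+1$ terms, can vanish on $q$ rows and $q$ columns, and its lifted matrix has rank only $O(q^2)$.

In this work we show that the program of [5] nevertheless succeeds from a number of lines proportional to the degree of the edge set, up to logarithms. The total sample count is at most (1) with $\rho$ replaced by $1$, and one pattern serves all images at once. We also prove lower bounds on the number of samples and lines. This addresses the questions on sampling design raised at the end of [5].

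The main new step is a quantitative form of the Schwartz–Zippel bound [10] for the row and column spaces of the lifted matrix. We combine it with a dyadic decomposition modeled on the work of Peller [11] and Rochberg [12] on trace-class Hankel and Toeplitz operators. The result is a null space property in the sense of [13]. Such properties were used in [14] for separation-free Hankel completion in one dimension.

## 2. THEORY

### 2.1. Signal model and lifted matrix

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi\mathrm it}$ and $[n]=\{0,\dots,n-1\}$. Intervals of indices contain only integers. The letters $C,c$ denote positive universal constants.

Let $\Lambda_0=\{0,\dots,d_1\}\times\{0,\dots,d_2\}$ and $d=\max(d_1,d_2)$. We denote by $\mathcal M(d_1,d_2)$ the set of piecewise constant images $f$ on $\mathbb T^2$ such that $\mu\nabla f=0$ for some nonzero trigonometric polynomial
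$$\mu(\mathbf r)=\sum_{\mathbf k\in\Lambda_0}\hat\mu[\mathbf k]\,e(\mathbf k\cdot\mathbf r).$$
This holds whenever the edges of $f$ lie in $\{\mu=0\}$ [4]. In the Fourier domain it reads
$$\hat\mu*(k_i\hat f)=0,\qquad i=1,2. \tag{2}$$

Let $I_1\subseteq I_2$ be intervals of lengths $n\le m$, with $n\ge3$ and $1\le d_1,d_2<n$. Put
$$\Lambda_1=I_1^2,\quad \Lambda_2=I_2^2,\quad I=I_2-I_1,\quad \Gamma=I^2,\quad N=|I|=m+n-1 .$$
For an array $g$ on $\Gamma$, define
$$T(g)=\big(g[\boldsymbol\ell-\mathbf k]\big)_{\boldsymbol\ell\in\Lambda_2,\,\mathbf k\in\Lambda_1},\qquad 
\mathcal T(g)=\begin{bmatrix}T(k_1g)\\ T(k_2g)\end{bmatrix}.$$
By (2), the rank of $\mathcal T(\hat f)$ is at most $R=n^2-(n-d_1)(n-d_2)$. Note that $nd\le R\le2nd$ and $c_s=N^2/n^2$. Given samples on $\Theta\subset\Gamma$, the program of [5] is
$$\operatorname*{minimize}_g\ \|\mathcal T(g)\|_*\quad\text{subject to}\quad g[\mathbf k]=\hat f[\mathbf k],\ \ \mathbf k\in\Theta. \tag{3}$$

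### 2.2. Recovery from Cartesian lines

A *Cartesian pattern* is a set of the form
$$\Theta=(\Theta_1\times I)\cup(I\times\Theta_2)\cup\{\mathbf 0\},\qquad \Theta_1,\Theta_2\subset I. \tag{4}$$
It has $|\Theta_1|+|\Theta_2|$ lines. The origin is included because $\mathcal T(g)$ does not depend on $g[\mathbf 0]$.

Lemma 9 below covers $I$ by $K\le C(N/n+\log n)$ explicit intervals, which we call *bands*. They depend only on $m$ and $n$. Their lengths grow dyadically from each end of $I$ and are at most of order $n$. Our hypothesis on the pattern is one-dimensional and does not involve the image.

**Definition 1.** A set $S\subset I$ is *$s$-spreading* if, for every band $J$, every $F(x)=\sum_{k\in J\setminus S}u[k]e(-kx)$ satisfies
$$\|F\|_{L^2(\mathbb T)}\le\sqrt{|J|/s}\;\|F\|_{L^1(\mathbb T)}. \tag{5}$$

In words, a signal in one band that is invisible on $S$ must occupy at least about $s$ resolution cells. Our main result is the following.

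**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $\Theta$ be as in (4), with $\Theta_i$ being $C_0d_i$-spreading for $i=1,2$. Then for every $f\in\mathcal M(d_1,d_2)$, the unique solution of (3) is $\hat f|_\Gamma$. If the data $\hat f$ are replaced by $\hat f+\eta$, for any array $\eta$ on $\Gamma$, then every solution $g$ satisfies*
$$\|\mathcal T(g-\hat f)\|_*\le5\,\|\mathcal T(\eta)\|_* . \tag{6}$$

The array $\eta$ may represent noise or model mismatch.

**Corollary 3.** *Let $q_i=\lceil Cd_i\log^2(2d_i)\log N\rceil$, with $C$ sufficiently large. Form $\Theta_i$ by drawing $q_i$ independent uniform indices from each band, taking the whole band if its length is at most $q_i$. With probability at least $1-|\Gamma|^{-2}$, the conclusions of Theorem 2 hold for all $f\in\mathcal M(d_1,d_2)$. The number of lines is*
$$O\big(d\log^2(2d)\,\log N\,(\sqrt{c_s}+\log n)\big),$$
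*and $|\Theta|=O\big(R\,c_s\log^2(2d)\log^2N\big)$.*

The next two results show that these counts are optimal up to logarithms when $c_s$ is bounded. The first applies to arbitrary sampling sets and uses one fixed image, so it also applies to guarantees for random sampling.

**Theorem 4.** *Let $2\le2t<n$. There is a nonnegative image $f\in\mathcal M(2t,2)$ with the following property. If $\Theta\subset\Gamma$ is any set for which $\hat f$ solves (3), then every row $I\times\{j\}$ of $\Gamma$ with $j\ne0$ contains at least $t$ points of $\Theta$. In particular, $|\Theta|\ge(N-1)t\ge R/2$.*

With $t=1$, this shows that horizontal lines alone fail unless every off-center line is acquired. The same holds for vertical lines by symmetry.

**Theorem 5.** *Let $2\le d\le n/C$, with $C$ sufficiently large. If $\Theta$ is a Cartesian pattern and $\hat f$ solves (3) for every $f\in\mathcal M(d,d)$, then $\Theta$ has at least $c\,d\log(n/d)$ lines.*

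Theorems 4 and 5 are proved in Section 3.

### 2.3. Row and column spaces and the null space property

In Sections 2.3–2.5 we translate $\Gamma$ to $[N]^2$ and reverse the order of the columns. The weights $k_i$ keep their original values. Then $T(g)$ becomes the two-level Hankel matrix
$$H(g)=\big(g[\mathbf a+\mathbf b]\big)_{\mathbf a\in[m]^2,\ \mathbf b\in[n]^2}.$$

Fix $\mu$, and let $p[\mathbf k]=\overline{\hat\mu[(d_1,d_2)-\mathbf k]}$ for $\mathbf k\in\Lambda_0$. For a rectangle $B\subset\mathbb Z^2$, let $\mathcal N(B)\subset\mathbb C^B$ be the span of the translates $p[\,\cdot-\mathbf t]$ with $\mathbf t+\Lambda_0\subset B$. Let $\Pi_B$ be the orthogonal projection of $\mathbb C^B$ onto $\mathcal N(B)^\perp$, and abbreviate $\Pi_m=\Pi_{[m]^2}$ and $\Pi_n=\Pi_{[n]^2}$. Relation (2) says that $k_i\hat f$ is orthogonal to every translate of $p$. Hence
$$H(k_i\hat f)=\Pi_m\,H(k_i\hat f)\,\Pi_n^{\mathsf T}. \tag{7}$$

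**Proposition 6.** *Suppose $\Theta_i$ is $s_i$-spreading for $i=1,2$, and the array $h$ vanishes on the lines of (4). Then, for every nonzero $\mu$ with coefficients supported in $\Lambda_0$,*
$$\|\Pi_mH(h)\|_*+\|H(h)\Pi_n^{\mathsf T}\|_*\le C\Big(\sqrt{d_1/s_1}+\sqrt{d_2/s_2}\Big)\|H(h)\|_* .$$

*Proof of Theorem 2.* Let $g$ be a solution. The array $h=g-\hat f-\eta$ vanishes on $\Theta$. Put $X_0=\mathcal T(\hat f)$ and $X=\mathcal T(h)$. The matrices $P=\operatorname{diag}(\Pi_m,\Pi_m)$ and $Q=\Pi_n^{\mathsf T}$ are orthogonal projections, and $X_0=PX_0Q$ by (7).

Apply Proposition 6 to $k_1h$ and $k_2h$. Each block of $X$ has nuclear norm at most $\|X\|_*$, so for large $C_0$,
$$\|PX\|_*+\|XQ\|_*\le\tfrac14\|X\|_* .$$
Thus $X'=(\mathrm{Id}-P)X(\mathrm{Id}-Q)$ satisfies $\|X-X'\|_*\le\frac14\|X\|_*$. The row spaces of $X_0$ and $X'$ are orthogonal, as are their column spaces. Therefore
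$$\|X_0+X\|_*\ge\|X_0\|_*+\|X'\|_*-\tfrac14\|X\|_*\ge\|X_0\|_*+\tfrac12\|X\|_* .$$
Since $\hat f+\eta$ is feasible and $g$ is optimal, we also have $\|X_0+X\|_*\le\|X_0\|_*+2\|\mathcal T(\eta)\|_*$. So $\|X\|_*\le4\|\mathcal T(\eta)\|_*$, which gives (6). If $\eta=0$, then $g=\hat f$ away from the origin, and the origin is sampled. ∎

Proposition 6 rests on four lemmas. For $\boldsymbol\xi\in\mathbb T^2$, let $e_{B,\boldsymbol\xi}$ be the vector $e(\mathbf k\cdot\boldsymbol\xi)$, $\mathbf k\in B$, and set
$$w_B(\boldsymbol\xi)=\|\Pi_Be_{B,\boldsymbol\xi}\|^2/|B|\in[0,1].$$
This function is unchanged when $B$ is translated. It equals $1$ on a reflected copy of the edge set, and it may be large elsewhere when $\mu$ is degenerate. The first lemma shows that, for every $\mu$, its mass on product sets is that of a curve crossing each horizontal line $d_1$ times and each vertical line $d_2$ times.

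**Lemma 7.** *Let $B$ have side lengths $P_1,P_2$. For all measurable $S_1,S_2\subset\mathbb T$,*
$$\int_{S_1\times S_2}w_B\le\frac{d_1}{P_1}|S_2|+\frac{d_2}{P_2}|S_1| .$$

*Proof.* Take $B=[P_1]\times[P_2]$, and identify $\mathbb C^B$ with the polynomials of degree less than $P_i$ in $z_i$. Then $\langle u,e_{B,\boldsymbol\xi}\rangle$ is the value of $u$ at $z_i=e(-\xi_i)$.

Fix $\boldsymbol\theta\in\mathbb T^2$. Let $G_i=\theta_i+P_i^{-1}\mathbb Z\subset\mathbb T$, and let $t_i$ be the number of points of $G_i\cap S_i$. The vectors $|B|^{-1/2}e_{B,\boldsymbol\xi}$, $\boldsymbol\xi\in G_1\times G_2$, form an orthonormal basis. Let $W$ be the span of the $t_1t_2$ of them with $\boldsymbol\xi\in S_1\times S_2$. It consists of the polynomials that vanish at all the other grid points.

The polynomial $\pi_i(z)=\prod_{\xi\in G_i\setminus S_i}(z-e(-\xi))$ has degree $P_i-t_i$. Hence $W\cap\mathcal N(B)$ contains
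$$\pi_1(z_1)\,\pi_2(z_2)\,p(z_1,z_2)\,r(z_1,z_2)$$
for every polynomial $r$ of degree less than $t_i-d_i$ in $z_i$. The restriction $\Pi_B|_W$ is a contraction, so its squared Frobenius norm is at most its rank. Thus
$$\sum_{\boldsymbol\xi\in(G_1\cap S_1)\times(G_2\cap S_2)}w_B(\boldsymbol\xi)\le t_1t_2-(t_1-d_1)_+(t_2-d_2)_+\le d_1t_2+d_2t_1 .$$
Average over $\boldsymbol\theta$ and divide by $P_1P_2$. ∎

**Lemma 8.** *With $B$ as above, every continuous $\Phi\ge0$ on $\mathbb T^2$ satisfies*
$$\int_{\mathbb T^2}\Phi\sqrt{w_B}\le\sqrt{\frac{d_1}{P_1}}\int_{\mathbb T}\|\Phi(\cdot,y)\|_{L^2}\,dy+\sqrt{\frac{d_2}{P_2}}\int_{\mathbb T}\|\Phi(x,\cdot)\|_{L^2}\,dx .$$

*Proof.* By approximation we may assume $\Phi>0$. Call the right side $Z$, and put
$$\varphi(x)=\sqrt{P_2/d_2}\,\|\Phi(x,\cdot)\|_{L^2},\qquad \chi(y)=\sqrt{P_1/d_1}\,\|\Phi(\cdot,y)\|_{L^2}.$$
Apply Lemma 7 to $\{\varphi>t\}\times\{\chi>t\}$ and integrate over $t>0$. This gives
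$$\int w_B\min(\varphi,\chi)\le\frac{d_1}{P_1}\int\chi+\frac{d_2}{P_2}\int\varphi=Z .$$
On the other hand,
$$\int\frac{\Phi^2}{\min(\varphi,\chi)}\le\int\frac{\Phi^2}{\chi}+\int\frac{\Phi^2}{\varphi}=Z .$$
The claim follows from the Cauchy–Schwarz inequality. ∎

### 2.4. Dyadic decomposition of the lifted matrix

The next lemma defines the bands.

**Lemma 9.** *There are functions $\psi_1,\dots,\psi_K$ summing to $1$ on $[N]$, with $K\le C(N/n+\log n)$. The indices are grouped into levels $\lambda$, each with a scale $L_\lambda\le n$, so that the following hold for $j\in\lambda$.*

1. *We have $\psi_j=L_\lambda^{-1}\alpha_j*1_{D_\lambda}$, where $\alpha_j\ge0$ is supported in $[m]$ and $D_\lambda\subset[n]$. Moreover, $\sum_{j=1}^K\alpha_j^2\le5$ and $\sum_\lambda1_{D_\lambda}\le3$.*
2. *The support of $\psi_j$ is an interval $J_j$ of length at most $4L_\lambda$. These are the bands.*
3. *The pairs $(a,b)\in[m]\times[n]$ with $a+b\in J_j$ lie in $A_j\times B_\lambda$, for intervals $A_j\subset[m]$ and $B_\lambda\subset[n]$ of lengths $\min(7L_\lambda,m)$ and $\min(7L_\lambda,n)$. Each point lies in at most $14$ of the $A_j$, $j\in\lambda$.*

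*Proof.* Let $M$ be the power of two with $n/5\le M<2n/5$. Define ramps $r_L=L^{-1}1_{[L,\infty)}*1_{[L,2L)}$. Then $r_1=1_{[2,\infty)}$ and
$$r_L-r_{2L}=L^{-1}\big(1_{[L,3L)}+\tfrac121_{[3L,4L)}\big)*1_{[L,2L)} .$$
The *left windows* are $1_{[0,2)}*1_{\{0\}}$, with scale $1$, and $r_L-r_{2L}$, with scale $L$, for the powers of two $L<M$. They sum to $1-r_M$ on $[N]$. The *right windows* are their reflections under $k\mapsto N-1-k$, $a\mapsto m-1-a$, $b\mapsto n-1-b$. Each of these windows forms its own level.

Put $b_0=\max(0,n-3M)$. Since $N\ge5M$, what remains of the constant $1$ is
$$r_M[k]+r_M[N-1-k]-1=M^{-1}\big(1_{[2M-b_0,\;N-3M-b_0]}*1_{[b_0,\,b_0+M)}\big)[k].$$
The first interval on the right lies in $[m]$ and the second in $[n]$. Cut the first into consecutive pieces of length $M$, the last possibly shorter, and let the $\alpha_j$ be their indicators. The resulting *central windows* form one level of scale $M$. The bound on $K$ and item 2 follow.

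The supports of the $\alpha_j$ overlap at most twice in the left family, at most twice in the right family, and not at all in the central family. The sets $D_\lambda$ are disjoint within each family. This proves item 1.

A left window of scale $L$ is supported in $[0,6L)$, so initial segments serve for item 3. Right windows are symmetric. For a central window take $B_\lambda=[n]$, noting that $n\le5M$. The interval $J_j-[n]$ has length less than $7M$, and we extend its intersection with $[m]$ to obtain $A_j$. Each $A_j$ contains the support of $\alpha_j$. The left endpoints of these supports are spaced $M$ apart, which gives the overlap bound. ∎

We now take products. For a pair of levels $\boldsymbol\lambda=\lambda_1\times\lambda_2$ and $\mathbf j\in\boldsymbol\lambda$, let $\psi_{\mathbf j},\alpha_{\mathbf j}$ be the corresponding tensor products and $A_{\mathbf j},B_{\boldsymbol\lambda},D_{\boldsymbol\lambda}$ the Cartesian products. Put $L_{\boldsymbol\lambda}=L_{\lambda_1}L_{\lambda_2}$. For an array $h$, define
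$$F_{\mathbf j}(\boldsymbol\xi)=\sum_{\mathbf k}\psi_{\mathbf j}[\mathbf k]\,h[\mathbf k]\,e(-\mathbf k\cdot\boldsymbol\xi),\qquad 
\Phi_{\boldsymbol\lambda}=\Big(\sum_{\mathbf j\in\boldsymbol\lambda}|F_{\mathbf j}|^2\Big)^{1/2}.$$

**Lemma 10.** *Every array $h$ satisfies $\sum_{\boldsymbol\lambda}L_{\boldsymbol\lambda}\int_{\mathbb T^2}\Phi_{\boldsymbol\lambda}\le15\,\|H(h)\|_*$.*

*Proof.* By item 1 of Lemma 9, with $X=H(h)$,
$$L_{\boldsymbol\lambda}F_{\mathbf j}(\boldsymbol\xi)=\sum_{\mathbf a,\mathbf b}\alpha_{\mathbf j}[\mathbf a]\,1_{D_{\boldsymbol\lambda}}[\mathbf b]\,X[\mathbf a,\mathbf b]\,e(-(\mathbf a+\mathbf b)\cdot\boldsymbol\xi).$$
Use this formula to define $F_{\mathbf j}$ for an arbitrary matrix $X$. The sum in the lemma is then a seminorm in $X$, so it suffices to bound it by $15$ when $X=uv^{\mathsf T}$ with unit vectors $u,v$.

In that case $L_{\boldsymbol\lambda}F_{\mathbf j}$ is the product of the Fourier transforms of $\alpha_{\mathbf j}u$ and $1_{D_{\boldsymbol\lambda}}v$. By Cauchy–Schwarz and Parseval,
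$$L_{\boldsymbol\lambda}\int\Phi_{\boldsymbol\lambda}\le\Big(\sum_{\mathbf j\in\boldsymbol\lambda}\|\alpha_{\mathbf j}u\|^2\Big)^{1/2}\|1_{D_{\boldsymbol\lambda}}v\| .$$
Summing over $\boldsymbol\lambda$ and using Cauchy–Schwarz again gives $\sqrt{5^2}\sqrt{3^2}=15$. ∎

*Proof of Proposition 6.* We have $H(h)=\sum_{\boldsymbol\lambda}X_{\boldsymbol\lambda}$, where $X_{\boldsymbol\lambda}=\sum_{\mathbf j\in\boldsymbol\lambda}H(\psi_{\mathbf j}h)$. Fix $\boldsymbol\lambda$, and write $B=B_{\boldsymbol\lambda}$ and $\Phi=\Phi_{\boldsymbol\lambda}$. Let $A$ be any one of the rectangles $A_{\mathbf j}$, $\mathbf j\in\boldsymbol\lambda$, which are translates of each other. Extend all vectors by zero. Fourier inversion and item 3 of Lemma 9 give
$$X_{\boldsymbol\lambda}=\int_{\mathbb T^2}u_{\boldsymbol\xi}\,e_{B,\boldsymbol\xi}^{\mathsf T}\,d\boldsymbol\xi,\qquad u_{\boldsymbol\xi}=\sum_{\mathbf j\in\boldsymbol\lambda}F_{\mathbf j}(\boldsymbol\xi)\,e_{A_{\mathbf j},\boldsymbol\xi}.$$
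The rectangles $A_{\mathbf j}$ overlap at most $14^2$ times, so $\|u_{\boldsymbol\xi}\|\le14\sqrt{|A|}\,\Phi(\boldsymbol\xi)$. Since $\mathcal N(A_{\mathbf j})\subset\mathcal N([m]^2)$ and $\mathcal N(B)\subset\mathcal N([n]^2)$, we also have
$$\|\Pi_mu_{\boldsymbol\xi}\|\le\Big\|\sum_{\mathbf j\in\boldsymbol\lambda}F_{\mathbf j}(\boldsymbol\xi)\,\Pi_{A_{\mathbf j}}e_{A_{\mathbf j},\boldsymbol\xi}\Big\|\le14\sqrt{|A|\,w_A(\boldsymbol\xi)}\;\Phi(\boldsymbol\xi),$$
$$\|\Pi_ne_{B,\boldsymbol\xi}\|\le\sqrt{|B|\,w_B(\boldsymbol\xi)} .$$
As $|A|,|B|\le49L_{\boldsymbol\lambda}$, it follows that
$$\|\Pi_mX_{\boldsymbol\lambda}\|_*+\|X_{\boldsymbol\lambda}\Pi_n^{\mathsf T}\|_*\le CL_{\boldsymbol\lambda}\int\Phi\,\big(\sqrt{w_A}+\sqrt{w_B}\big). \tag{8}$$

We now use the sampling pattern. Since $h$ vanishes on the vertical lines, for each fixed $y$ the coefficients of $F_{\mathbf j}(\cdot,y)$ are supported in $J_{j_1}\setminus\Theta_1$. By (5) and Minkowski's inequality,
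$$\|\Phi(\cdot,y)\|_{L^2}\le\sqrt{\frac{4L_{\lambda_1}}{s_1}}\Big(\sum_{\mathbf j\in\boldsymbol\lambda}\|F_{\mathbf j}(\cdot,y)\|_{L^1}^2\Big)^{1/2}\le\sqrt{\frac{4L_{\lambda_1}}{s_1}}\;\|\Phi(\cdot,y)\|_{L^1}.$$
The horizontal lines give the analogous bound for $\Phi(x,\cdot)$. The $i$th sides of $A$ and $B$ have length at least $L_{\lambda_i}$. Lemma 8 therefore bounds the right side of (8) by
$$C\Big(\sqrt{d_1/s_1}+\sqrt{d_2/s_2}\Big)L_{\boldsymbol\lambda}\int\Phi_{\boldsymbol\lambda}.$$
Sum over $\boldsymbol\lambda$ and apply Lemma 10. ∎

### 2.5. Random lines

We use the following special case of a theorem of Haviv and Regev [15, Theorem 3.1]. Let $P$ and $s$ exceed a universal constant. For some $q\le Cs\log^2s\,\log P$, let $Q$ be a multiset of $q$ independent uniform elements of $[P]$. With probability at least $1-P^{-c}$, every $z\in\mathbb C^P$ satisfies
$$\frac1q\sum_{k\in Q}\Big|\sum_{\ell\in[P]}z_\ell\,e(k\ell/P)\Big|^2\ge\frac12\|z\|_2^2-\frac1{2s}\|z\|_1^2 . \tag{9}$$

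*Proof of Corollary 3.* Take $s=C_0d_i$, enlarging $C_0$ if necessary. Condition (5) is trivial for a fully sampled band, and this covers all bands too short for (9). Translate any other band to $[P]$.

Suppose (9) holds and the coefficients of $F$ vanish on $Q$. Apply (9) with $z_\ell=P^{-1}F(\theta+\ell/P)$. Its left side vanishes, so by Parseval
$$\|F\|_{L^2}\le\sqrt{P/s}\;P^{-1}\sum_{\ell\in[P]}|F(\theta+\ell/P)| .$$
Averaging over $\theta\in\mathbb T$ gives (5).

Additional samples preserve (5). The $q_i$ draws contain at least $C'\log N/\log P$ independent batches of size $q$, where $C'$ can be made as large as we wish. The failure probability for this band is thus at most $N^{-cC'}$. A union bound over the bands and both directions gives the stated probability.

There are at most $K(q_1+q_2)$ lines, each with $N$ points. The bound on $|\Theta|$ follows from $Rc_s\ge dN^2/n$. ∎

## 3. EXAMPLES

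We return to the original coordinates and construct the images behind the lower bounds.

### 3.1. Crossing bars

The image for Theorem 4 is a sum of $t$ thin vertical bars and one horizontal bar. We first treat vertical bars of zero width. We show that modulating their brightness along their length lowers the nuclear norm to first order.

*Proof of Theorem 4.* For a sequence $u$, let $T_1(u)=(u[\ell-k])_{\ell\in I_2,\,k\in I_1}$, so that $T(u\otimes v)=T_1(u)\otimes T_1(v)$. Let $S_j=T_1(\delta_j)$ and $E=S_0$. Then $E^*E=\mathrm{Id}$.

Fix distinct $x_1,\dots,x_t\in\mathbb T$ and put $u_i[k]=e(-kx_i)$. Denote the restrictions of $u_i$ and $ku_i$ to $I_1$ by $v_i,\dot v_i$, and their restrictions to $I_2$ by $y_i,\dot y_i$. Each of these two families of $2t$ vectors is linearly independent, because it forms a confluent Vandermonde matrix with at least $2t$ rows. Moreover,
$$T_1(u_i)=y_iv_i^*,\qquad T_1(ku_i)=\dot y_iv_i^*-y_i\dot v_i^* .$$

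Let $\phi$ be the indicator of an arc of irrational length, so that $\hat\phi$ has no zeros. For positive $b_1,\dots,b_t,\tau$, consider
$$f_0(x,y)=\sum_ib_i\,\delta(x-x_i)+\tau\phi(y).$$
With $A=\sum_ib_iT_1(ku_i)$ and $G=T_1(k\hat\phi)$, we have
$$X:=\mathcal T(\hat f_0)=\begin{bmatrix}A\otimes E\\ \tau E\otimes G\end{bmatrix},\qquad X^*X=A^*A\otimes\mathrm{Id}+\tau^2\,\mathrm{Id}\otimes G^*G .$$
By the independence of the $y_i,\dot y_i$,
$$\|Az\|^2\asymp\sum_ib_i^2\big(|v_i^*z|^2+|\dot v_i^*z|^2\big), \tag{10}$$
with constants independent of $b$. In particular, $\ker A=W^\perp$, where $W=\operatorname{span}\{v_i,\dot v_i\}$.

*The first variation.* For each of the finitely many sets $Z\subset I$ with $|Z|<t$, choose a nonzero $a\in\mathbb C^t$ such that $u=\sum_ia_iu_i$ vanishes on $Z$. For $j\in I\setminus\{0\}$, let $h=u\otimes\delta_j$ and
$$Y=\mathcal T(h)=\begin{bmatrix}T_1(ku)\otimes S_j\\ j\,T_1(u)\otimes S_j\end{bmatrix}.$$
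Then $\ker X\subset W^\perp\otimes\mathbb C^n\subset\ker Y$. On $(\ker X)^\perp$ the matrix $X$ is injective, so the nuclear norm is differentiable in the direction $Y$. For small $s\in\mathbb C$,
$$\|X+sY\|_*=\|X\|_*+\operatorname{Re}(s\Delta)+O(|s|^2),\qquad \Delta=\operatorname{tr}\big(|X|^+X^*Y\big). \tag{11}$$
Here $|X|=(X^*X)^{1/2}$, and $+$ denotes the pseudoinverse. We compute
$$X^*Y=A^*T_1(ku)\otimes E^*S_j+\tau j\Big(\sum_ia_iv_iv_i^*\Big)\otimes G^*S_j .$$
Both terms map into $W\otimes\mathbb C^n$ and vanish on its orthogonal complement. This subspace is invariant under $X^*X$, and on it $|X|^+=|A|^+\otimes\mathrm{Id}+O(\tau^2)$. Hence
$$\Delta=\Delta_0+\tau\,j\operatorname{tr}(G^*S_j)\,\gamma(b)+O(\tau^2),\qquad \gamma(b)=\sum_ia_i\,v_i^*|A|^+v_i, \tag{12}$$
where $\Delta_0$ does not depend on $\tau$. The number $j\operatorname{tr}(G^*S_j)$ is a positive multiple of $j^2\overline{\hat\phi[j]}$, so it is nonzero.

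*The function $\gamma$ is not identically zero.* Suppose, after relabeling, that $a_1\ne0$. Set $b_i=1$ for $i>1$ and let $b_1\to0$. Let $P'$ be the orthogonal projection onto $\operatorname{span}\{v_i,\dot v_i:i>1\}$.

By (10) and operator monotonicity of the square root, $|A|\succeq\kappa P'$ for some $\kappa>0$ independent of $b_1$. For $v\in W$,
$$v^*|A|^+v=\sup_{0\ne z\in W}\frac{|v^*z|^2}{z^*|A|z}.$$
Thus $v_i^*|A|^+v_i\le\|v_i\|^2/\kappa$ for $i>1$. For $i=1$, take $z=v_1-P'v_1\ne0$. Then (10) gives $z^*|A|z\le\|z\|\|Az\|=O(b_1)$, so $v_1^*|A|^+v_1\to\infty$. Consequently $|\gamma(b)|\to\infty$.

*Choice of the image.* The restriction of $A^*A$ to $W$ is positive definite and polynomial in $b$, so each $\gamma$ is real analytic on $(0,\infty)^t$. We can therefore choose one $b$ with $\gamma(b)\ne0$ for all $Z$. By (12), we can then choose one $\tau>0$ with $\Delta\ne0$ for all pairs $(Z,j)$. By (11), each pair has an $s$ such that
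$$\|\mathcal T(\hat f_0+sh)\|_*<\|\mathcal T(\hat f_0)\|_* .$$
These finitely many strict inequalities persist when $f_0$ is replaced by
$$f(x,y)=\sum_i\frac{b_i}{\varepsilon}1_{[x_i,x_i+\varepsilon]}(x)+\tau\phi(y)$$
with $\varepsilon$ small. This image has $2t$ vertical edges and two horizontal edges, so it belongs to $\mathcal M(2t,2)$.

Suppose a row $j\ne0$ contains fewer than $t$ samples, and let $Z$ be their positions. Then $h$ vanishes on $\Theta$, so $\hat f+sh$ is feasible and $\hat f$ does not solve (3). Finally, $2(N-1)t\ge4(n-1)t\ge2tn+2n-4t=R$. ∎

### 3.2. Oblique stripes

The spectrum of an image of diagonal stripes meets each Cartesian line at most once. This lets us apply the packing argument of [16].

*Proof of Theorem 5.* Let $P=\lceil n/2\rceil$. For a real measure $\sigma$ on $P^{-1}\mathbb Z/\mathbb Z$ of total mass zero, let $\phi$ be the mean-zero step function with $\phi'=\sigma$. Put $f_\sigma(x,y)=\phi(x+y)$. If $\sigma$ has at most $d$ atoms, then $f_\sigma\in\mathcal M(d,d)$.

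Both arrays $k_i\hat f_\sigma$ equal $\hat\sigma[k_1]/(2\pi\mathrm i)$ on the diagonal $k_1=k_2$, and they vanish elsewhere. Group the rows and columns of $T(k_i\hat f_\sigma)$ by $\nu=\ell_1-\ell_2=k_1-k_2$. Up to a constant factor and zero rows, this matrix is a direct sum over $|\nu|<n$ of Toeplitz blocks of size $(m-|\nu|)\times(n-|\nu|)$, with entries $\hat\sigma[\ell_1-k_1]$.

Each block has nuclear norm at most $\sqrt{mn}\,\|\sigma\|$, where $\|\sigma\|$ is the total variation. If $|\nu|\le n/2$, the block contains $P$ consecutive columns and $rP\ge m/4$ consecutive rows, for some integer $r$. The grid exponentials are orthogonal on both of these index sets, so this submatrix has nuclear norm $P\sqrt r\,\|\sigma\|\ge\sqrt{mn/8}\,\|\sigma\|$. Hence, with universal constants,
$$\|\mathcal T(\hat f_\sigma)\|_*\asymp n\sqrt{mn}\,\|\sigma\| . \tag{13}$$

Let $t=\lfloor d/2\rfloor$. By [17, Lemma 10.12], a set of $P>t$ points has at least $(P/4t)^{t/2}$ subsets of size $t$ whose pairwise intersections have size less than $t/2$. For each such subset $S$ of the grid, put $\sigma_S=\sum_{x\in S}(\delta_x-\delta_0)$. These measures and their differences have at most $d$ atoms. Also $\|\sigma_S\|\le2t$, and $\|\sigma_S-\sigma_{S'}\|\ge t$ for $S\ne S'$.

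The samples $\hat f_{\sigma}|_\Theta$ are supported on the diagonal without the origin. They therefore lie in a complex space of dimension $q\le|\Theta_1|+|\Theta_2|$. Give this space the norm
$$\|z\|_\Theta=\min\{\|\mathcal T(g)\|_*:\ g|_\Theta=z\}.$$
By hypothesis, $\|\hat f_\sigma|_\Theta\|_\Theta=\|\mathcal T(\hat f_\sigma)\|_*$ whenever $\sigma$ has at most $d$ atoms. By (13), the sample vectors of the $f_{\sigma_S}$ lie in a ball whose radius is at most a constant times their minimum separation. Comparing volumes gives $(P/4t)^{t/2}\le C^{2q}$, and so $q\ge c\,d\log(n/d)$. ∎

## 4. DISCUSSION AND CONCLUSION

We have shown that structured low-rank completion recovers piecewise constant images from a small number of Cartesian lines, with a guarantee that depends on the edge set only through its degree. Tangencies, junctions and arbitrarily small regions are all allowed. The lower bounds show that exact recovery of the whole class by undersampled lines needs both directions. They also show that the worst-case sampling cost of the program is governed by the rank $R\asymp nd$, although the edge polynomial has only $O(d^2)$ coefficients.

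The results have several limitations. The constants are large, and we have not tried to optimize them. Our patterns are densest near the boundary of the Fourier grid, and we make no claim about lines drawn uniformly. Theorem 4 rules out exact recovery from parallel lines, but it does not show that the resulting error is large.

For fixed degree and bounded $c_s$, the optimal number of lines lies between the orders $\log N$ and $\log^2N$, and we do not know which is correct. It would also be useful to extend Lemma 8 to three dimensions, where the edges are surfaces.
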